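# The Sharp Delay Constant for Invariant Online Changepoint Detection in Gaussian Regressions with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how quickly a break can be detected online when the number of regressors is proportional to, and possibly larger than, the number of pre-break observations. The slopes need not be sparse, and neither they nor the covariance of the regressors are known. We assume independent, centred Gaussian data before the break, a well-conditioned covariance, and bounded slopes that do not load on a detectable principal component.

For a break after $k^*$ monitoring periods and a false alarm probability $\alpha$ that is not exponentially small, the optimal delay is $(1+o(1))\ln((k^*+1)/\alpha)/\mathcal I$ as this quantity diverges. We give $\mathcal I>0$ explicitly for each regression and each break. No rule that is invariant to rotations of the regressors is faster, except at a vanishing fraction of dates; for arbitrary rules, the same holds on average over rotations. A single veto rule attains the bound without knowing any parameter, and it controls false alarms in finite samples for all exchangeable data. The lower bound rests on a Mermin–Wagner argument.

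## 1. Introduction

Our subject is the regression
$$y_t=\mu_t+x_t'\beta_t+\epsilon_t, \tag{1.1}$$
with $d$ regressors. Its coefficients are stable over a training sample $1\le t\le m$. Further observations then arrive one at a time, and an alarm should be raised as soon as possible after the coefficients change.

In fixed dimension, the best attainable delay is a logarithmic threshold divided by the Kullback–Leibler divergence between the two regimes (Lorden, 1971; Lai, 1998). When the overall false alarm probability is controlled, the threshold grows with the logarithm of the break date; see Yu et al. (2020), Huang and Veeravalli (2025), and Bastian and Kutta (2025).

For regressions, Chu et al. (1996) and Horváth et al. (2004) monitor the CUSUM of the least squares residuals. Ghezzi, Rossi and Trapani (2024) speed up detection by weighting this process heavily, and by letting any one of several statistics veto the null. They seek fast detection at every break date. Their theory lets $d$ grow, provided that $d=O(m^{1/4})$, and covers breaks that shift the mean of $y_t$. Their work leaves open how fast detection can be when the training sample is too short for the regression to be estimated.

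The high-dimensional literature provides orders of magnitude for related problems. Gao and Wang (2022) compare two regressions when both samples are proportional to $d$ and jointly exceed it. Cho and Li (2025) obtain minimax rates for offline detection; their guarantee for dense changes needs segments longer than $d^{1/2}$. Moen (2025) turns offline tests into online ones. We know of no result that gives the constant in the optimal delay when the pre-break regression cannot be estimated consistently.

*The question of interest and our contributions*

We let $d/(m+k^*)\to\gamma\in(0,\infty)$, where $m+k^*$ is the last pre-break date, and work under the Gaussian Assumptions 1–3 below. We make two contributions.

Firstly, we identify the information $\mathcal I$ that one post-break observation carries when the orientation of the regressors is unknown. It is given by (3.3), for a general covariance spectrum and for each individual break. We prove that it bounds the speed of every rotation-invariant rule, and of every rule on average over rotations (Theorems 1 and 2).

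Secondly, we construct one veto rule that attains this bound for all such regressions, breaks and dates at once (Theorem 4). It has logarithmic delay even if $d>m+k^*$ and the break leaves the marginal law of $y_t$ unchanged. Its size control needs only exchangeability (Theorem 3).

The difficulty lies in the lower bound. A rule could try to exploit any feature of a sample covariance matrix with about $d^2/2$ entries, and the likelihood averaged over rotations has no usable closed form. We show that only the vectors $y,Gy,G^2y,\dots$ matter, where $G$ is the Gram matrix of the observations.

Several ingredients are borrowed. These vectors underlie partial least squares (Helland, 1988), and Kong and Valiant (2018) use related statistics to estimate explained variance. The key step adapts the pair of opposite slow rotations by which Pfister (1981) proved a theorem of Mermin–Wagner (1966) type. Its conclusion is akin to the optimality of spectral estimators that Barbier et al. (2023) predict for spiked matrices by the replica method. The use of two conditionally independent copies follows Diaconis and Freedman (1984).

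Section 2 states the assumptions. Section 3 contains the lower bounds, Section 4 the veto rule, and Section 5 an example. Section 6 concludes. Lemmas and proofs are in Appendices A and B.

NOTATION. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and $\mathbf I$ for an identity matrix. The upper half-plane is $\mathbb C^+$. Positive constants are denoted by $c,c_0,c_1,\dots$. Limits are taken as $m\to\infty$, and dependence on $m$ is mostly suppressed.

## 2. Model and assumptions

In (1.1), let
$$(\mu_t,\beta_t)=\begin{cases}(0,\beta_0),& t\le m+k^*,\\ (\mu,\beta_0+\Delta),& t>m+k^*.\end{cases}$$
We write $P_k$ for the law of the data when $k^*=k\ge0$, and $P_\infty$ for the law under no break. A rule is a stopping time $\tau$, with the alarm raised at date $m+\tau$. If there is no alarm, $\tau=\infty$.

**Assumption 1.** (i) The $x_t\sim N(0,C)$ and $\epsilon_t\sim N(0,\sigma^2)$ are all independent. (ii) $\sigma>0$ and $\mu$ are fixed, and $\|C\|$, $\|C^{-1}\|$, $\|\beta_0\|$ and $\|\Delta\|$ are bounded.

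**Assumption 2.** (i) $d/(m+k^*)\to\gamma\in(0,\infty)$. (ii) There are a probability measure $H$ and a $2\times2$ matrix of measures $\Gamma=(\Gamma_{ij})_{i,j=0,1}$ such that, for every continuous $f$,
$$d^{-1}\operatorname{tr}f(C)\to\int f\,dH,\qquad(\beta_0,\Delta)'f(C)(\beta_0,\Delta)\to\int f\,d\Gamma .$$
(iii) $\delta^2+\mu^2>0$, where $\delta^2=\lim\Delta'C\Delta$.

**Assumption 3.** For $(\Gamma_{00}+\Gamma_{11})$-almost every $t_0$,
$$\gamma\int\frac{t^2}{(t-t_0)^2}\,dH(t)\in(1,\infty].$$

Assumption 2(ii) always holds along subsequences. Assumption 3 says that $\beta_0$ and $\Delta$ load only on eigenvalues of $C$ below the threshold at which a sample eigenvalue leaves the bulk (Bai and Yao, 2012). It holds for all $\beta_0$, $\Delta$ and $\gamma$ if $C=\mathbf I$. The same is true if the eigenvalues of $C$ lie in an interval on which $H$ has a density bounded away from zero, as with $C_{ij}=\rho^{|i-j|}$, $0<|\rho|<1$.

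A bound for an individual regression must exclude rules that have $\beta_0$ and $\Delta$ built into them. We do this by symmetry.

**Definition 1.** A rule is *invariant* if it is unchanged when every $x_t$ is replaced by $Ox_t$, for any orthogonal matrix $O$. We write $\bar P_k$ for the law of the data generated with parameters $(OCO',O\beta_0,O\Delta)$, where $O$ is drawn once from the Haar measure.

Rules based on least squares residuals are invariant, as are those based on ridge or principal component forecasts. For such rules, $P_k$ and $\bar P_k$ give $\tau$ the same law. For any other rule, a probability that vanishes under $\bar P_k$ vanishes for most orientations of the regression.

## 3. Limits to the sequential detection of changepoints

### 3.1. The information in a post-break observation

For $z\in\mathbb C^+$, let $\varphi=\varphi(z)$ be the unique solution in $\mathbb C^+$ of
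$$z=-\frac1\varphi+\gamma\int\frac{t}{1+t\varphi}\,dH(t). \tag{3.1}$$
Then $\varphi(z)=\int(s-z)^{-1}dF(s)$ for a compactly supported probability measure $F$ on $[0,\infty)$, with mass $(1-\gamma)_+$ at zero (Silverstein, 1995). The function $\varphi$ extends continuously to $s>0$, where $F$ has density $\operatorname{Im}\varphi(s)/\pi$ (Silverstein and Choi, 1995).

Define, $F$-almost everywhere, the $2\times2$ matrix
$$K(s)=\int\frac{t}{|1+t\varphi(s)|^2}\,d\Gamma(t)\quad(s>0),\qquad K(0)=0 . \tag{3.2}$$
The integrand is a form of the eigenvector overlap kernel of Ledoit and Péché (2011). Put
$$a_j=\int\frac{K_{01}(s)^j}{\sigma^2+K_{00}(s)}\,dF(s),\qquad j=0,1,2,$$
with $0^0=1$, and
$$\mathcal I=a_1+\frac{a_0(\delta^2+\mu^2)}2-\frac12\ln\left\{(1+a_1)^2+a_0(\delta^2-a_2)\right\}. \tag{3.3}$$

**Lemma 1.** *Under Assumptions 1–3, $0<\mathcal I\le(\delta^2+\mu^2)/(2\sigma^2)$.*

The upper bound is the information available to an observer who knows both regimes.

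### 3.2. Lower bounds under alternatives

**Theorem 1.** *Let Assumptions 1–3 hold, and let $n\to\infty$ with $n=o(d)$. For every $\zeta>0$,*
$$\bar P_{k^*}(E)\le\left\{e^{n(\mathcal I+\zeta)}\,\bar P_\infty(E)\right\}^{1/2}+o(1),$$
*uniformly over events $E$ determined by the first $m+k^*+n$ observations.*

Thus detection within $n$ periods costs a false alarm probability of at least $e^{-n(\mathcal I+o(1))}$. To turn this into a delay, let $\alpha\in(0,1)$ be fixed or depend on $m$, and set
$$D_m=\frac1{\mathcal I}\ln\frac{k^*+1}{\alpha},\qquad h_m=\left\lceil\frac{k^*+1}{\ln(k^*+3)}\right\rceil .$$

**Theorem 2.** *Let Assumptions 1–3 hold, with $\ln(1/\alpha)=o(d)$ and $D_m\to\infty$. For any rules with $\bar P_\infty(\tau<\infty)\le\alpha$, and every $\zeta\in(0,1)$,*
$$\frac1{h_m}\sum_{k=k^*}^{k^*+h_m-1}\bar P_k\big(k<\tau\le k+(1-\zeta)D_m\big)\to0 .$$
*For invariant rules, $\bar P$ may be replaced by $P$ throughout.*

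The rules in Theorem 2 may know everything about the two regimes except their orientation. Some averaging over dates is needed, since a rule could spend all of $\alpha$ near one chosen date; compare Huang and Veeravalli (2025). If $k^*$ is bounded and $\alpha\to0$, the bound holds at $k^*$ itself.

## 4. Veto-based detection at the optimal speed

At monitoring time $k$, let $N=m+k$. Stack all available observations into $X\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$, and put $G=XX'/N$. For $r\ge1$, apply the Gram–Schmidt procedure to
$$y,\ Gy,\ \dots,\ G^{r-1}y, \tag{4.1}$$
and scale the result to an $N\times r$ matrix $Y$ with $Y'Y=N\mathbf I$.

For a set $\mathcal S$ of $n>r$ dates, let $\bar\xi$ and $\hat\Sigma$ be the mean and covariance, with divisor $n$, of the corresponding rows of $Y$. The detector is
$$Q(\mathcal S)=\tfrac12\left\{\|\bar\xi\|^2+\operatorname{tr}\hat\Sigma-r-\ln\det\hat\Sigma\right\}\in[0,\infty]. \tag{4.2}$$

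Let $\mathcal L$ be the last $n$ dates, and let $p(k,n,r)$ be the proportion of $n$-subsets $\mathcal S$ of $\{1,\dots,N\}$ with $Q(\mathcal S)\ge Q(\mathcal L)$. If the vectors (4.1) are linearly dependent, set $p(k,n,r)=1$. Permutation calibration of an end-of-sample statistic is also used by Chernozhukov et al. (2021).

The weights $w_j=1/\log_2(j+1)-1/\log_2(j+2)$, $j\ge1$, sum to one. Following the veto principle of Ghezzi et al. (2024), we stop as soon as one statistic is significant:
$$\hat\tau=\inf\left\{k:\ p(k,n,r)\le\alpha\,w_kw_nw_r\ \text{ for some }1\le r<n\le k\right\}. \tag{4.3}$$
This rule is invariant, and $\alpha$ is its only input.

**Theorem 3.** *If the sequence $(x_t,y_t)$, $t\ge1$, is exchangeable, then $P(\hat\tau<\infty)\le\alpha$ for all $m$ and $d$.*

**Theorem 4.** *Let Assumptions 1–3 hold, with $\ln(1/\alpha)=o(d)$. If $\zeta>0$, $n\to\infty$ and $n\ge(1+\zeta)D_m$, then*
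$$P_{k^*}(\hat\tau\le k^*+n)\to1,\qquad\text{while}\qquad P_{k^*}(\hat\tau\le k^*)\le\alpha .$$

Theorems 2 and 4 together identify $D_m$ as the optimal delay to first order. With $\alpha$ fixed, the delay of $\hat\tau$ is $O_P(1)$ for bounded $k^*$, and at most $(1+o_P(1))\ln k^*/\mathcal I$ when $k^*\to\infty$. For a late break, $\gamma$ counts all pre-break observations, so the rule makes full use of the data gathered while monitoring.

## 5. An example

Write $\sigma_*^2=1/a_0$. If $\Gamma_{01}=0$, as for a break in a uniformly random direction, then $a_1=a_2=0$. In this case $\mathcal I$ is the divergence of $N(\mu,\sigma_*^2+\delta^2)$ from $N(0,\sigma_*^2)$, so $\sigma_*^2$ acts as a forecast error variance.

For $\gamma<1$, least squares forecast errors have limiting variance $\sigma^2/(1-\gamma)$. The reciprocal of this is exactly the contribution to $a_0$ of the atom of $F$ at zero. Hence $\sigma_*^2<\sigma^2/(1-\gamma)$.

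Now take $C=\mathbf I$ and $\|\beta_0\|=\sigma=1$. On the bulk, (3.1) gives $|1+\varphi(s)|^2=\gamma/s$, so $K_{00}(s)=s/\gamma$ and $a_0=\gamma\varphi(-\gamma)$. Using (3.1) again,
$$\sigma_*^2=1+\frac{\gamma\sigma_*^2}{1+\gamma\sigma_*^2},\qquad a_1=(\beta_0'\Delta)(1-a_0),\qquad a_2=(\beta_0'\Delta)^2a_0 .$$
The table evaluates the delay constant $1/\mathcal I$ for three breaks of unit size. If both regimes were known, it would equal 2 for each of them.

| $\gamma$ | $\sigma_*^2$ | Least squares variance | $\mu=1$, $\Delta=0$ | $\mu=0$, $\Delta=-\beta_0$ | $\mu=0$, $\Delta\perp\beta_0$ |
|---|---|---|---|---|---|
| 0.5 | 1.41 | 2 | 2.83 | 4.27 | 11.6 |
| 0.9 | 1.59 | 10 | 3.18 | 5.69 | 14.2 |
| 2 | 1.78 | undefined | 3.56 | 7.64 | 17.3 |

In this example the optimal delay passes smoothly through $\gamma=1$, where least squares breaks down. It also depends strongly on the direction of the break, which is irrelevant when both regimes are known.

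## 6. Conclusions and discussion

Under Assumptions 1–3, the first-order optimal delay of invariant rules is $D_m$, and the veto rule (4.3) attains it.

The scope of this result is limited in three ways. Optimality is proved for independent Gaussian data and size control for exchangeable data, so the serial dependence allowed by Ghezzi et al. (2024) is not covered. Assumption 3 excludes slopes that load on strong factors; we expect that leading eigenvectors of $G$ must then be added to (4.1), but we have not proved it. Finally, we make no claim about the computational cost of (4.3).

## Appendix A. Preliminary lemmas

Assumptions 1–3 hold throughout. Rescaling $y_t$ changes neither (3.3) nor (4.3), so we take $\sigma=1$. Let $n\to\infty$ with $n=o(d)$, let $N=m+k^*+n$, and let $\mathcal L$ be the last $n$ dates. Besides $X,y,G,Y$ from Section 4, we use $S=X'X/N$ and $g=X'y/N$.

For fixed $r$ and large $m$, the vectors (4.1) are almost surely linearly independent. Indeed, $G$ has $\min(N,d)$ distinct nonzero eigenvalues, and $y$ has a density given $X$.

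Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $(X,y,O)$ in Definition 1, without and with the break. Let $V=(y-XO\beta_0,\ XO\Delta)$, with rows $V_t$. Then
$$L=\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{t\in\mathcal L}\ell(V_t),\qquad\ell(v)=\exp\left\{v_1(v_2+\mu)-\tfrac12(v_2+\mu)^2\right\}.$$
Under $\mathbb P_1$, the $\ln\ell(V_t)$, $t\in\mathcal L$, are i.i.d. with bounded fourth moments. So, for some $c_0$,
$$\mathbb P_1\Big(\sum_{t\in\mathcal L}\ln^2\ell(V_t)\le c_0^2n\Big)\to1, \tag{A.1}$$
and $L\le e^{c_0n}$ on this event.

Call an event *negligible* if its $\mathbb P_0$-probability is eventually at most $e^{-cN}$ for some $c>0$. By (A.1), negligible events determined by $(X,y,O)$ have vanishing $\mathbb P_1$-probability. We write $U\rightsquigarrow u$ if $\{\|U-u\|>\zeta\}$ is negligible for every $\zeta>0$.

**Lemma A.1.** *Let $Z=N^{-1/2}(XO\beta_0,\ XO\Delta,\ y-XO\beta_0)$. For some $B<\infty$, the event $\{\|G\|+\|y\|^2/N>B\}$ is negligible. For every continuous $f$,*
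$$N^{-1}\operatorname{tr}f(G)\rightsquigarrow\int f\,dF,\qquad Z'f(G)Z\rightsquigarrow\int f\begin{pmatrix}K&0\\0&1\end{pmatrix}dF .$$

*Proof.* The law of $(G,Z)$ does not depend on $O$, so take $O=\mathbf I$. The first claim is the usual tail bound for norms of Gaussian matrices and vectors.

We use two known results. The empirical spectral law of $G$ converges to $F$ (Silverstein, 1995). For bounded non-random $a,b$ and $z\in\mathbb C^+$,
$$a'(S-z)^{-1}b+z^{-1}a'(\mathbf I+\varphi(z)C)^{-1}b\to0$$
in probability (Rubio and Mestre, 2011, Theorem 1). Since $X'(G-z)^{-1}X/N=\mathbf I+z(S-z)^{-1}$, the leading $2\times2$ block of $Z'(G-z)^{-1}Z$ converges to
$$\int\frac{t\varphi(z)}{1+t\varphi(z)}\,d\Gamma(t). \tag{A.2}$$
For each $t$, the integrand is the Stieltjes transform of a measure $M_t$ of mass $t$. Its imaginary part is $t\operatorname{Im}\varphi/|1+t\varphi|^2$.

Taking imaginary parts in (3.1) gives $\gamma\int t^2|t+1/\varphi|^{-2}dH(t)<1$. If $t_0$ satisfies the condition in Assumption 3, Fatou's lemma therefore shows that $|1+t_0\varphi(z)|$ is bounded away from zero on $\mathbb C^+$. The transform of $M_{t_0}$ is then bounded, so $M_{t_0}$ is absolutely continuous. Stieltjes inversion gives $dM_{t_0}=t_0|1+t_0\varphi(s)|^{-2}dF$ on $s>0$. Hence (A.2) is the transform of $K\,dF$.

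The entries involving the errors follow by conditioning on $X$. This proves both limits in probability.

For polynomial $f$, each quantity is a $cN^{-1/2}$-Lipschitz function of the underlying standard normal variables on the convex set $\{\|X\|+\|\epsilon\|\le c_1N^{1/2}\}$. Its complement is negligible for large $c_1$. Lipschitz extension and Gaussian concentration give the exponential rate. Polynomial approximation handles continuous $f$. ∎

Put $D=\operatorname{diag}(1,\delta^2)$ and $\mathcal E=\begin{pmatrix}a_0&a_1\\a_1&a_2\end{pmatrix}$. We regard (3.3) as a function $\mathcal I(\mathcal E)$ of this matrix.

**Lemma A.2.** *(i) Let $A=(a,b)$ be an $r\times2$ matrix with $A'A\preceq D$, and let $(v,\xi)$ be centred Gaussian with covariance $\begin{pmatrix}D&A'\\A&\mathbf I\end{pmatrix}$. Then $E\ell(v)=1$. Under the law tilted by $\ell(v)$,*
$$\xi\sim N\big(\mu a,\ \mathbf I+ab'+ba'+\delta^2aa'\big). \tag{A.3}$$
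*The divergence of (A.3) from $N(0,\mathbf I)$ is $\mathcal I(A'A)\le(\delta^2+\mu^2)/2$.*

*(ii) For fixed $r$, $Y'V/N\rightsquigarrow A_r$, a non-random matrix with $A_r'A_r\preceq D$. As $r\to\infty$, $A_r'A_r\to\mathcal E$ and $\mathcal I(A_r'A_r)\to\mathcal I$.*

*Proof.* (i) The variable $v_1$ is independent of $(v_2,\xi-av_1)$. Given the latter, the tilt has mean one and shifts $v_1$ by $v_2+\mu$. So the tilted law of $\xi$ is the original law of $\xi+a(v_2+\mu)$, which is (A.3).

Its covariance has trace $r+2a'b+\delta^2\|a\|^2$. By Sylvester's identity, the determinant is $(1+a'b)^2+\|a\|^2(\delta^2-\|b\|^2)$. This gives the stated divergence. It cannot exceed the joint divergence $E[\ell\ln\ell]=(\delta^2+\mu^2)/2$. In particular, the determinant is positive.

(ii) Lemma A.1 gives $V'V/N\rightsquigarrow D$ and
$$\frac{y'f(G)y}N\rightsquigarrow\int f\,(1+K_{00})\,dF,\qquad\frac{y'f(G)V}N\rightsquigarrow\int f\,(1,K_{01})\,dF .$$
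The measure $(1+K_{00})dF$ has compact, infinite support. The Gram–Schmidt coefficients are continuous functions of the moments, so they converge to those of its orthonormal polynomials.

The rows of $A_r$ are therefore the first $r$ Fourier coefficients of $(1,K_{01})/(1+K_{00})$. These two functions are square integrable, because $K_{01}^2\le K_{00}K_{11}$. Parseval's identity gives $A_r'A_r\to\mathcal E$, and $A_r'A_r\preceq D$ because $YY'/N$ is a projection. By (i) with $A=\mathcal E^{1/2}$, the function $\mathcal I(\cdot)$ is continuous at $\mathcal E$. ∎

Under $\mathbb P_0$, the conditional law $\Pi$ of $O$ given $(X,y)$ has Haar density $p(O)\propto e^{-N\mathcal H(O)}$, where
$$\mathcal H(O)=\tfrac12\operatorname{tr}(O\Omega O'S)-g'O\beta_0,\qquad\Omega=C^{-1}+\beta_0\beta_0' .$$
Let $\theta$ be either $\beta_0$ or $\Delta$, and put $z_O=N^{-1/2}XO\theta$. The next lemma is the central step.

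**Lemma A.3.** *Along any sequence $m\to\infty$, let $(X,y)$ and $w\in\mathbb R^N$ be non-random, with $\|G\|+\|y\|^2/N\le B$. Suppose that, for a bounded $f\ge0$ and every $j\ge0$,*
$$N^{-1}\operatorname{tr}G^j\to\int s^jdF,\qquad w'G^jw\to\int s^jf\,dF,\qquad N^{-1/2}w'G^jy\to0 .$$
*Then $\limsup N^{-1}\ln\Pi(|w'z_O|>\zeta)<0$ for every $\zeta>0$.*

*Proof. Step 1: an uninformative twin of $w$.* Take continuous $f_l$ with $0\le f_l\le\sup f$ and $f_l\to f$ in $L^1(F)$. Let $l\to\infty$ so slowly that $N^{-1}\operatorname{tr}G^jf_l(G)\to\int s^jf\,dF$ for every $j$. Draw $\tilde w\sim N(0,f_l(G)/N)$. By Chebyshev's inequality, for each $j$,
$$\tilde w'G^j\tilde w\to\int s^jf\,dF,\qquad\tilde w'G^jw\to0,\qquad N^{-1/2}\tilde w'G^jy\to0 \tag{A.4}$$
in probability.

For each $O$, the variable $\tilde w'z_O$ is centred normal with variance at most $c/N$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$,
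$$\Pi(|\tilde w'z_O|>\zeta/2)\le4e^{-c_1N}. \tag{A.5}$$
Fix realisations of $\tilde w$ along which both (A.4) and (A.5) hold.

*Step 2: two parallel chains.* Put $u=N^{-1/2}X'w$ and $\tilde u=N^{-1/2}X'\tilde w$, so that $w'z_O=u'O\theta$ and $\tilde w'z_O=\tilde u'O\theta$. Both $u'S^ju$ and $\tilde u'S^j\tilde u$ tend to the $j$-th moment of the measure $sf(s)\,dF(s)$. The products $u'S^j\tilde u$, $u'S^jg$ and $\tilde u'S^jg$ tend to zero.

If this measure is zero, then $u\to0$ and the claim is trivial. Otherwise, being atomless, it has orthonormal polynomials $p_j$ of every degree. They satisfy
$$sp_j=\rho_{j-1}p_{j-1}+\kappa_jp_j+\rho_jp_{j+1},\qquad\rho_{-1}=0,\quad|\rho_j|\le B .$$
Fix $J\ge1$. The vectors $p_j(S)u$ and $p_j(S)\tilde u$, $0\le j\le J$, are asymptotically orthonormal. Perturb them by $o(1)$ to be exactly orthonormal, and collect the $j$-th pair in a $d\times2$ matrix $U_j$. Then $U_j'g\to0$. Define
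$$S_0=\sum_{j<J}\left\{\kappa_jU_jU_j'+\rho_j(U_jU_{j+1}'+U_{j+1}U_j')\right\},\qquad P=\sum_{j<J}U_jU_j' .$$
The recurrence gives $\|(S-S_0)P\|\to0$. Since $P$ has fixed rank,
$$\big\|S-S_0-(\mathbf I-P)(S-S_0)(\mathbf I-P)\big\|_1\to0 . \tag{A.6}$$

*Step 3: a slow rotation.* Let $R$ rotate the plane of $U_j$ through the angle $\frac\pi2(1-j/J)$, for $0\le j\le J$, and fix the orthogonal complement of these planes. Then
$$Ru=\tilde u+o(1),\qquad R'u=-\tilde u+o(1),\qquad Rg=g+o(1),\qquad R'g=g+o(1).$$
Adjacent angles differ by $\pi/(2J)$. The terms that are odd in this difference cancel between $R$ and $R'$:
$$RS_0R'+R'S_0R-2S_0=2\Big(\cos\frac\pi{2J}-1\Big)\sum_{j<J}\rho_j(U_jU_{j+1}'+U_{j+1}U_j').$$
As $R$ fixes the range of $\mathbf I-P$, (A.6) yields
$$\|RSR'+R'SR-2S\|_1\le\pi^2B/J+o(1).$$
Both $\|\Omega\|$ and $\|\beta_0\|$ are bounded. So there is a constant $c_2$, free of $J$, such that for large $m$ and all $O$,
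$$\mathcal H(RO)+\mathcal H(R'O)-2\mathcal H(O)\le2c_2/J .$$
Therefore
$$p(O)\le e^{c_2N/J}\{p(RO)p(R'O)\}^{1/2}\le\tfrac12e^{c_2N/J}\{p(RO)+p(R'O)\}.$$

Integrate this over $\{|u'O\theta|>\zeta\}$. By invariance of the Haar measure, the two integrals on the right are $\Pi(|(Ru)'O\theta|>\zeta)$ and $\Pi(|(R'u)'O\theta|>\zeta)$. Each is eventually bounded by (A.5). Hence
$$\Pi(|w'z_O|>\zeta)\le4e^{(c_2/J-c_1)N}.$$
The constant $c_1$ was fixed before $J$, so we may take $J>c_2/c_1$. ∎

Extend $\mathbb P_0$ by drawing $\tilde O$ from $\Pi$, independently of $O$ given $(X,y)$. A tilde now marks quantities computed with $\tilde O$. The triple $(X,y,\tilde O)$ has the same law as $(X,y,O)$.

**Lemma A.4.** *For every $\zeta>0$ and every sufficiently large fixed $r$, the event $\{\|V'(\mathbf I-YY'/N)\tilde V\|>\zeta N\}$ is negligible.*

*Proof.* Let $\mathcal G_r$ be the set of $(X,y,O)$ on which $\|G\|+\|y\|^2/N\le B$ and, for $j\le r$, both $N^{-1}\operatorname{tr}G^j$ and $z_O'G^jz_O$ are within $1/r$ of their limits in Lemma A.1. Its complement is negligible.

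We claim that for every $\zeta>0$ there is an $r$ such that
$$\Pi\big((X,y,O)\in\mathcal G_r,\ |w'z_O|>\zeta\big)\le e^{-N/r} \tag{A.7}$$
for all $m\ge r$, all $(X,y)$, and all $w$ with $\|w\|\le1$ that are orthogonal to the vectors (4.1).

Suppose not, and choose a counterexample $(m,X,y,w)$ for each $r$. Each event in (A.7) is then nonempty, so the spectral law of $G$ tends to $F$ as $r\to\infty$. Along a subsequence, there is a measure $\omega$ with $w'f(G)w\to\int f\,d\omega$ for all continuous $f$.

Let $\nu$ be the limiting spectral measure of $z_O$, namely $K_{00}\,dF$ or $K_{11}\,dF$. Since $\nu\ll F$, the Lebesgue decomposition of $\omega$ provides a Borel set $\mathcal B$ on which $\omega$ has a bounded $F$-density, and for which $\nu(\mathcal B^c)<\zeta^2/16$.

For any fixed continuous $\chi$, polynomial approximation gives
$$w'\chi(G)^2G^jw\to\int\chi^2s^jd\omega,\qquad N^{-1/2}w'\chi(G)G^jy\to0,$$
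and $\|(\mathbf I-\chi(G))z_O\|^2\to\int(1-\chi)^2d\nu$ uniformly on $\mathcal G_r$. Let $\chi$ approach $1_{\mathcal B}$ in $L^2(\omega+\nu)$ slowly enough. Then $\chi(G)w$ satisfies the conditions of Lemma A.3, and eventually $\|(\mathbf I-\chi(G))z_O\|\le\zeta/2$ on $\mathcal G_r$.

The event in (A.7) now implies $|(\chi(G)w)'z_O|>\zeta/2$. By Lemma A.3, its probability is eventually at most $e^{-cN}$, with $c$ free of $r$. This contradicts the choice of the counterexamples, and proves the claim.

Up to sign, the columns of $N^{-1/2}(\mathbf I-YY'/N)V$ are the projections of the two vectors $z_O$. Condition on $(X,y,\tilde O)$, and apply (A.7) with $w$ proportional to $(\mathbf I-YY'/N)z_{\tilde O}$. This vector is bounded when $\|G\|\le B$, and it remains admissible in (A.7) if $Y$ has more columns. The lemma follows. ∎

Call an $N\times p$ random matrix *spherical* if its $\mathbb P_0$-law is unchanged by left multiplication by any orthogonal matrix. Any matrix formed from the columns of $V$, $\tilde V$ and $Y$ by fixed linear combinations is spherical. Indeed, rotating the rows of $(X,y)$ preserves $\mathbb P_0$ and $\Pi$, and rotates these columns in the same way.

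**Lemma A.5.** *Let $T$ be spherical, with $p$ fixed, and let $T_{\mathcal S}$ consist of at most $2n$ given rows. For $\Psi\ge0$ and a set $\mathcal N$ of covariance matrices,*
$$\mathbb E_0\big[\Psi(T_{\mathcal S});\,T'T/N\in\mathcal N\big]\le e^{o(n)}\sup_{\Sigma\in\mathcal N}E\,\Psi(W_\Sigma).$$
*Here $W_\Sigma$ has i.i.d. $N(0,\varsigma^2\Sigma)$ rows, $\varsigma^2=N/(N-2n-p-1)\to1$, and the factor $e^{o(n)}$ can be taken to be $\varsigma^{2np}$.*

*Proof.* The matrix $T$ has the law of $N^{1/2}U(T'T/N)^{1/2}$, where $U$ is an independent uniform orthonormal $p$-frame. Any $l$ rows of $N^{1/2}U$ have, on $\{W'W\prec N\mathbf I\}$, the density
$$(\pi N)^{-lp/2}\prod_{j=0}^{p-1}\frac{\Gamma((N-j)/2)}{\Gamma((N-l-j)/2)}\ \det\left(\mathbf I-W'W/N\right)^{(N-l-p-1)/2},$$
where $\Gamma(\cdot)$ is Euler's function (Diaconis et al., 1992). Use $\Gamma(a)/\Gamma(a-b)\le a^b$ and $\det(\mathbf I-W'W/N)\le e^{-\|W\|_F^2/N}$. For $l\le2n$, the density is at most $(2\pi)^{-lp/2}e^{-\|W\|_F^2/(2\varsigma^2)}$. This is $\varsigma^{lp}$ times the density of i.i.d. $N(0,\varsigma^2)$ entries. ∎

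We also use an elementary fact, referred to as *Gaussian continuity*. Let $h$ be a polynomial of degree at most two, and let $e$ be standard normal. Then $E\exp h(\Sigma^{1/2}e)$ is finite if and only if the quadratic part of $h(\Sigma^{1/2}e)-\|e\|^2/2$ is negative definite. So, wherever it is finite, it is finite and continuous in a neighbourhood of $(h,\Sigma)$, even for singular $\Sigma$.

**Lemma A.6.** *Let $\Sigma_*$ be a covariance matrix with leading block $D$, and let $h$ be a polynomial of degree at most two. Put $\bar h=E[\ell h]$ under $N(0,\Sigma_*)$, with $\ell$ acting on the first two coordinates. For each $\zeta>0$ there is an $\eta>0$ with the following property. If $T$ is a spherical function of $(X,y,O)$ whose first two columns are $V$, and $\{\|T'T/N-\Sigma_*\|>\eta\}$ is negligible, then*
$$\mathbb P_1\Big(\Big|n^{-1}\sum_{t\in\mathcal L}h(T_t)-\bar h\Big|>\zeta\Big)\to0 .$$

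*Proof.* Under $N(0,\Sigma_*)$, the function $\lambda\mapsto E[\ell e^{\lambda(h-\bar h-\zeta)}]$ equals one at zero and has derivative $-\zeta$ there. Fix $\lambda>0$ at which it is below one. By Gaussian continuity, it stays below some $e^{-c}$ for all covariances within $2\eta$ of $\Sigma_*$, if $\eta$ is small.

Since $d\mathbb P_1=L\,d\mathbb P_0$, Markov's inequality and Lemma A.5 bound the probability of the upper deviation, on $\{\|T'T/N-\Sigma_*\|\le\eta\}$, by $e^{-cn+o(n)}$. The complement of that event has vanishing $\mathbb P_1$-probability. Repeat the argument with $-h$. ∎

## Appendix B. Proofs

*Proof of Lemma 1.* Apply Lemma A.2(i) with $A=(a,b)=\mathcal E^{1/2}$. This gives the upper bound.

If $\mathcal I=0$, then (A.3) is standard normal. Since $\|a\|^2=a_0>0$, this forces $\mu=0$ and $b+\delta^2a/2=0$. But
$$\|b+\delta^2a/2\|^2=\int\frac{(K_{01}+\delta^2/2)^2}{1+K_{00}}\,dF,$$
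so $K_{01}=-\delta^2/2$ holds $F$-almost everywhere. Taking Stieltjes transforms and using (A.2),
$$\int\frac{t}{1+t\varphi}\,d\Gamma_{01}(t)=-\frac{\delta^2}2$$
for all $\varphi$ in an open subset of $\mathbb C^+$, and hence on all of $\mathbb C^+$. Letting $\varphi\to i\infty$ gives $\delta=0$, contrary to Assumption 2(iii). ∎

*Proof of Theorem 1.* Let $\hat v\sim N(0,\mathcal E)$ and $e,\tilde e\sim N(0,D-\mathcal E)$ be independent. Put $v=\hat v+e$ and $\tilde v=\hat v+\tilde e$, and let $\Sigma_*$ be the covariance of $(v,\tilde v,\hat v)$.

Define $\bar\ell(x)=E\ell(x+e)$. Since $E\bar\ell(\hat v)=1$, this Gaussian integral converges for all $x\in\mathbb R^2$, and $\ln\bar\ell$ is a polynomial of degree at most two. Lemma A.2(i) with $A=\mathcal E^{1/2}$, and conditional independence given $\hat v$, show respectively that
$$E[\ell(v)\ln\bar\ell(\hat v)]=\mathcal I,\qquad E\left[\frac{\ell(v)\ell(\tilde v)}{\bar\ell(\hat v)}\right]=1. \tag{B.1}$$
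Choose $\eta$ so small that two things hold. The second expectation is at most $e^\zeta$ for all covariances within $2\eta$ of $\Sigma_*$, and Lemma A.6 applies to $(v,\hat v)$ with $h=\ln\bar\ell(\hat v)$.

Let $\hat V=YA_r$ and $T=(V,\tilde V,\hat V)$. By Lemma A.2, the blocks $V'V/N$ and $\tilde V'\tilde V/N$ converge to $D$. The blocks involving $\hat V$ converge to $A_r'A_r$, as does $V'YY'\tilde V/N^2$. All these limits hold in the sense of $\rightsquigarrow$. Lemma A.4 controls the remainder of $V'\tilde V/N$. Since $A_r'A_r\to\mathcal E$, we can fix $r$ so that
$$\mathcal A=\{\|T'T/N-\Sigma_*\|\le\eta\}$$
has a negligible complement.

Put $\bar L=\prod_{t\in\mathcal L}\bar\ell(\hat V_t)$ and
$$\mathcal T=\left\{L\le e^{c_0n},\ \bar L\le e^{n(\mathcal I+\zeta)}\right\}.$$
By (A.1), (B.1) and Lemma A.6, $\mathbb P_1(\mathcal T)\to1$. Let $\Lambda=\mathbb E_0[L1_{\mathcal T}\mid X,y]$. Then
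$$\mathbb E_0\Lambda^2=\mathbb E_0\big[L\tilde L\,1_{\mathcal T}1_{\tilde{\mathcal T}}\big]\le e^{n(\mathcal I+\zeta)}\,\mathbb E_0\big[L\tilde L/\bar L;\,\mathcal A\big]+e^{2c_0n}\,\mathbb P_0(\mathcal A^c).$$
The ratio $L\tilde L/\bar L$ is a product over the rows in $\mathcal L$. By Lemma A.5 and the choice of $\eta$, its expectation on $\mathcal A$ is at most $e^{\zeta n+o(n)}$. The last term vanishes because $n=o(N)$. Thus $\mathbb E_0\Lambda^2\le e^{n(\mathcal I+3\zeta)}$ eventually.

For any event $E$ determined by $(X,y)$, the Cauchy–Schwarz inequality now gives
$$\mathbb P_1(E)\le\mathbb E_0[\Lambda1_E]+\mathbb P_1(\mathcal T^c)\le\left\{e^{n(\mathcal I+3\zeta)}\mathbb P_0(E)\right\}^{1/2}+o(1).$$
The remainder does not depend on $E$, and $\zeta$ is arbitrary. ∎

*Proof of Theorem 2.* Let $n=\lfloor(1-\zeta)D_m\rfloor$ and $E_k=\{k<\tau\le k+n\}$. Since $k^*=O(d)$, both $n$ and $h_m$ are $o(d)$. Every sequence of dates from the range of summation therefore satisfies Assumption 2(i). Applying Theorem 1 along the worst such sequence shows that its remainder is uniform in $k$.

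Each value of $\tau$ belongs to at most $n$ of the $E_k$, so $\sum_k\bar P_\infty(E_k)\le n\alpha$. Use Theorem 1 with $\zeta\mathcal I$ in place of $\zeta$, and then Jensen's inequality:
$$\frac1{h_m}\sum_k\bar P_k(E_k)\le\left\{e^{(1-\zeta^2)\mathcal ID_m}\frac{n\alpha}{h_m}\right\}^{1/2}+o(1).$$
The expression in braces is at most $n\ln(k^*+3)\,e^{-\zeta^2\mathcal ID_m}$. This is $O(D_m^2)\,e^{-\zeta^2\mathcal ID_m}$, which tends to zero. ∎

*Proof of Theorem 3.* Permuting the observations permutes the rows of $Y$, and does not affect the rank of (4.1). Under exchangeability, therefore, $P(p(k,n,r)\le x)\le x$ for all $x\ge0$. Summing over $(k,n,r)$ gives the result. ∎

*Proof of Theorem 4.* The second assertion follows from Theorem 3, since the first $m+k^*$ observations have their null law. For the first, we may assume $n=o(d)$, because $D_m=o(d)$. By invariance, we may work under $\mathbb P_1$.

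By Lemma A.2(ii), we can fix $r$, $x_1$ and $x_2$ with
$$\mathcal I/(1+\zeta)<x_1<x_2<\mathcal I(A_r'A_r).$$
Let $k=k^*+n$. We have $\ln(1/w_j)=\ln j+O(\ln\ln(j+2))$, $k\le(k^*+1)n$ and $\ln(k^*+1)=O(n)$. Hence
$$-\ln(\alpha w_kw_nw_r)\le\mathcal ID_m+O(\ln n)\le nx_1$$
eventually.

Apply Lemma A.6 to $T=(V,Y)$. The mean and covariance of the last $n$ rows of $Y$ converge in probability to those of (A.3) with $A=A_r$. So $Q(\mathcal L)\to\mathcal I(A_r'A_r)>x_2$ in probability. Let $p^*$ be the proportion of $n$-subsets with $Q(\mathcal S)\ge x_2$. It remains to prove that
$$\mathbb P_1(p^*\le e^{-nx_1})\to1. \tag{B.2}$$

*Step 1: a Gaussian tail bound.* Let $q(W)$ be the statistic (4.2) for an $n\times r$ standard normal matrix $W$. By the normal and Wishart densities, $(\bar\xi,\hat\Sigma)$ has density $e^{-nq}/z_n$ with respect to
$$d\lambda=\det(\hat\Sigma)^{-(r+2)/2}\,d\bar\xi\,d\hat\Sigma,$$
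where $z_n=\int e^{-nq}d\lambda<\infty$ for $n\ge r+1$. Thus $P(q(W)\ge x)\le e^{-(n-r-1)x}z_{r+1}/z_n$. Also $z_n\ge e^{-n\eta}\lambda(q<\eta)$ for every $\eta>0$, so $1/z_n\le e^{o(n)}$.

With $\varsigma$ as in Lemma A.5,
$$q(\varsigma W)\le q(W)+(\varsigma^2-1)\|W\|_F^2/(2n).$$
The last term exceeds any fixed positive number with probability decaying faster than every exponential in $n$. Consequently
$$P(q(\varsigma W)\ge x_2)\le e^{-nx_2+o(n)}. \tag{B.3}$$

*Step 2: subsets that overlap little with $\mathcal L$.* Put $\zeta_1=(x_2-x_1)/4$, and let $\Sigma_*$ now be the limit of $T'T/N$. Choose $\eta$ so that $E\ell\le e^{\zeta_1}$ for all covariances within $2\eta$ of $\Sigma_*$. Let $\mathcal A$ be the intersection of $\{\|T'T/N-\Sigma_*\|\le\eta\}$ with the event in (A.1). Then $\mathbb P_1(\mathcal A)\to1$.

Suppose that $|\mathcal S\cap\mathcal L|\le c_3n$, where $c_3=\zeta_1^2/c_0^2$. On $\mathcal A$, the Cauchy–Schwarz inequality gives
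$$L\le e^{\zeta_1n}\prod_{t\in\mathcal L\setminus\mathcal S}\ell(V_t).$$
Apply Lemma A.5 to the rows in $\mathcal S\cup\mathcal L$, recalling that $Y'Y/N=\mathbf I$ exactly. The Gaussian rows in $\mathcal S$ and in $\mathcal L\setminus\mathcal S$ are independent. So, by (B.3),
$$\mathbb P_1\big(\mathcal A,\ Q(\mathcal S)\ge x_2\big)\le e^{-n(x_2-2\zeta_1)+o(n)},$$
uniformly over such $\mathcal S$.

*Step 3: the other subsets.* Their proportion is at most $2^n(n/N)^{c_3n}$. Since $n/N\to0$, this decays faster than every exponential in $n$.

Steps 2 and 3 give $\mathbb E_1[p^*;\mathcal A]\le e^{-n(x_1+\zeta_1)}$ eventually. Markov's inequality yields (B.2), which completes the proof. ∎
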